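# Single-Worker Analysis of PALSGD: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Asynchronous Local SGD (PALSGD) averages its workers once every $H$ steps and, in between, pulls each of them at random toward the last global model. Naganuma et al. (2025) state a convergence theorem for it on smooth, strongly convex problems. We give a short, self-contained proof of that theorem, with the same assumptions, parameters and output. Within a round the workers are independent copies of one process, so it suffices to follow one worker. A single bound on its mean squared displacement controls both the variance of the new global model and the error caused by local drift. The proof needs no virtual iterates, no variance computation for the randomized update, and no weighted consensus recursion. It also improves the term $\kappa H^2\sigma^2/(\mu T^2)$ in the rate to $\kappa H\sigma^2/(\mu T^2)$.

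## 1 Introduction

Communication limits the speed of data-parallel training. Local SGD (Stich, 2018) reduces it by letting $K$ workers take $H$ steps between synchronizations, during which their models drift apart. PALSGD (Naganuma et al., 2025) counters the drift with a *pseudo-synchronization* step: with probability $p$, a worker skips its gradient step and moves toward its stored copy of the global model.

This step appears to complicate the analysis, since it adds both a bias and a new source of noise. We show that it enters the proof through only two properties. It never moves a worker farther from the round's starting point, and it is linear in the worker's displacement.

This paper makes three contributions:

- **Single-Worker Analysis:** We reduce a round of PALSGD to one scalar quantity attached to one worker (Section 5).
- **Short Proof:** We derive the convergence theorem from two short lemmas and a telescoping sum, for every $K$, $H$ and $T$ (Appendix A).
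- **Sharper Bound:** The same argument gives explicit constants and saves a factor $H$ in the last term (Section 6 and Theorem 2).

## 2 Background

The only earlier proof of the theorem that we know is the original one. It follows the virtual average $\bar x^{(t)}$ of the local models and uses four lemmas:

1. a descent inequality for $\bar x^{(t)}$, whose proof is referred to Stich (2018);
2. a variance bound for the randomized update, covering both the data and the coin flips;
3. a recursion for the distance between the local and global models;
4. an unrolling of that recursion against exponential weights.

It then selects the step size by approximately solving a transcendental equation.

The theorem, however, concerns the global models $x^{(t)}$, which differ from $\bar x^{(t)}$ between synchronizations. The last line of the original proof passes from one sequence to the other without an argument. We work with the global models throughout, so no such comparison is needed.

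## 3 Preliminaries

The goal is to minimize $F(x)=\mathbb E_{\xi\sim\mathcal D}f(x,\xi)$ over $x\in\mathbb R^d$.

### 3.1 Local Steps

The theorem treats PALSGD with SGD as the inner optimizer and unit-step SGD as the outer optimizer. Fix a step size $\alpha$, a mixing rate $\eta$ and a probability $p$, and put $\beta=\alpha\eta/p$. A *round* starts with every worker at the global model, $y_0=x$. For $s=0,\dots,H-1$, each worker performs

$$
y_{s+1}=\begin{cases}
y_s-\beta\,(y_s-x) & \text{with probability } p,\\[2pt]
y_s-\dfrac{\alpha}{1-p}\,\nabla f(y_s,\xi_s) & \text{with probability } 1-p,
\end{cases}
\tag{1}
$$

using its own fresh coin and sample.

### 3.2 Synchronization

A unit outer step replaces $x$ by the average $x^+$ of the $K$ endpoints $y_H$, and all workers restart from $x^+$. We write $x^{(t)}$ for the global model at step $t$. Thus $x^{(t)}=x^{(rH)}$ for $rH\le t<(r+1)H$.

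## 4 Related Work

### 4.1 Local SGD and Virtual Iterates

Stich (2018) analyzed Local SGD through the virtual average, and Koloskova et al. (2020) extended this approach to changing network topologies. For plain Local SGD, Khaled et al. (2020) obtained linear dependence on $H$ under the noise assumption used here. Their strongly convex result bounds the squared distance to the optimum, and converting it to function values by smoothness costs a factor $\kappa$. These analyses estimate gradient variance and disagreement between workers separately, and they do not include pseudo-synchronization. Our proof uses one estimate for both purposes.

### 4.2 Round-Based Analyses

The closest argument is the analysis of FedAvg by Karimireddy et al. (2020). We take from it the ideas of treating a round as one inexact gradient step and of measuring drift from the round's starting point. Our inequality (10) is their perturbed strong convexity lemma, which we reprove.

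Glasgow et al. (2022) study FedAvg through the mean of a single SGD trajectory. Wang et al. (2022) separate the bias and variance of a round's update, assuming uniformly bounded noise and an outer step size of at most $1/4$. Both compare SGD with an auxiliary gradient descent trajectory. We also separate mean and variance, but we bound both through the drift and need no auxiliary trajectory.

### 4.3 Tools from the Analysis of SGD

The noise bound in (6) is the standard consequence of expected smoothness (Gower et al., 2019). Exponential weights with a logarithmic step size follow Stich (2019).

## 5 Proposed Method: Single-Worker Analysis

Place the minimizer at the origin and fix the starting point $x$ of a round. The only quantity we estimate within the round is

$$
D=\max_{0\le s\le H}\mathbb E\|y_s-x\|^2 .
$$

### 5.1 The Variance of a Round

The $K$ endpoints are independent and identically distributed. A variance is at most the second moment about any fixed point, so

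$$
\mathbb E\|x^+\|^2=\|\mathbb Ey_H\|^2+\frac1K\,\mathbb E\|y_H-\mathbb Ey_H\|^2\le\|\mathbb Ey_H\|^2+\frac DK .
\tag{2}
$$

This line covers the randomness of both samples and coins, and it gives the linear speedup in $K$.

### 5.2 The Mean of a Round

In expectation, pseudo-synchronization only discounts earlier gradients. As we show in Appendix A.5.2, this gives $\mathbb Ey_H=x-h\,\mathbb E\nabla F(Y)$, where $\frac78\alpha H\le h\le\alpha H$ and $Y$ is the worker's iterate at a random time. Since $\mathbb E\|Y-x\|^2\le D$, the same quantity $D$ bounds how far this is from an exact gradient step.

## 6 Theoretical Results

We use the four assumptions of Naganuma et al. (2025).

**Assumption 1 (Smoothness).** Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** Every $f(\cdot,\xi)$ is $\mu$-strongly convex, with $\mu>0$. The minimizer of $F$ is denoted by $x^*$.

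**Assumption 3 (Identical Data).** All workers draw their samples independently from $\mathcal D$.

**Assumption 4 (Noise at the Optimum).** $\mathbb E_\xi\|\nabla f(x^*,\xi)\|^2\le\sigma^2$.

**Theorem 1 (Convergence of PALSGD, Informal).** *Suppose Assumptions 1–4 hold, and put $\kappa=L/\mu$. Given $0<p\le\frac12$ and $T\ge1$, one can choose $\alpha$, $\eta$ and a weighted average $\hat x_T$ of $x^{(0)},\dots,x^{(T-1)}$ so that, apart from an exponentially decaying term,*

$$
\mathbb EF(\hat x_T)-F(x^*)\le\tilde O\!\left(\frac{\sigma^2}{\mu KT}+\frac{\kappa H\sigma^2}{\mu T^2}\right).
$$

The first term is the statistical error for a budget of $KT$ samples. The second is the cost of infrequent communication. The original theorem has $H^2$ in that term and therefore follows from ours. Up to logarithms, the first term dominates the second once $T\ge\kappa KH$, where the original bound requires $T\ge\kappa KH^2$.

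## 7 Discussion and Conclusion

**Summary of Contributions**

The convergence of PALSGD follows from one displacement bound for one worker. That bound, together with (2), replaces the variance lemma and both consensus lemmas of the original proof. The remaining descent step applies directly to the global model.

**Limitations and Future Work**

Like the original theorem, our result covers SGD optimizers, identical data and strongly convex objectives. The proof also applies with $\beta=0$, so it does not show that pseudo-synchronization improves on Local SGD. Explaining the gains observed in practice would require a finer analysis.

## References

- M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022. arXiv:2111.03741.
- R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.
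- S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.
- A. Khaled, K. Mishchenko, and P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. *AISTATS*, 2020. arXiv:1909.04746.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- H. Naganuma, X. Zhang, M.-C. Yue, I. Mitliagkas, P. A. Witte, R. J. Hewett, and Y. T. Lee. Pseudo-Asynchronous Local SGD: Robust and efficient data-parallel training. *TMLR*, 2025. arXiv:2504.18454.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. U. Stich. Local SGD converges fast and communicates little. arXiv:1805.09767, 2018.
- S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
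- J. Wang, R. Das, G. Joshi, S. Kale, Z. Xu, and T. Zhang. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723, 2022.

## Appendix A: Missing Proofs

### A.1 Main Result

**Theorem 2 (Convergence of PALSGD).** *Suppose Assumptions 1–4 hold. Let $K,H,T\ge1$ be integers and $0<p\le\frac12$. Put $d_0=\|x^{(0)}-x^*\|^2$, $\lambda=\ln(\mu^2d_0T^2K/\sigma^2)$ and $\ell=\max\{1,\lambda\}$, and choose*

$$
\alpha=\min\left\{\frac{p}{48LH},\frac{\ell}{\mu T}\right\},\qquad \eta=\frac{p}{2H\alpha},\qquad w_t=(1-\mu\alpha)^{-(t+1)}.
$$

*With $Z_T=\sum_{t=0}^{T-1}w_t$ and $\hat x_T=Z_T^{-1}\sum_{t=0}^{T-1}w_tx^{(t)}$,*

$$
\mathbb EF(\hat x_T)-F(x^*)\le\frac{192LHd_0}{p}\exp\!\left(-\frac{pT}{48\kappa H}\right)+\frac{43\,\ell\,\sigma^2}{\mu KT}+\frac{96\,\ell^2\kappa H\sigma^2}{\mu T^2}.
\tag{3}
$$

*If $\sigma=0$, take $\alpha=p/(48LH)$ and omit the last two terms.*

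Two details differ from the printed statement of Naganuma et al. (2025, Theorem 2).

- **The step size.** They use $\lambda$ in place of $\ell$. The two choices agree for $\lambda\ge1$, and theirs is not a positive step size for $\lambda\le0$. The remark in Section A.4 proves (3) for their choice when $0<\lambda<1$.
- **The exponential term.** Ours is the one reached at the end of their proof. Their statement writes $R_0^2$ for $d_0$ and suppresses the constant $48$. Some constant is necessary there. For $f(x,\xi)=x^2/2$ and $H=1$, we have $\mathbb Ex^{(t)}=(1-p/48)^tx^{(0)}$, so the error is at least $\frac{d_0}2e^{-pT/12}$.

Section A.2 fixes notation and Section A.3 states the two lemmas. Section A.4 deduces the theorem from them, and Section A.5 proves them.

### A.2 Basic Definitions

Translate so that $x^*=0$ and $F(0)=0$, and set

$$
\tau=\alpha H,\qquad \nu=\frac{32\alpha\sigma^2}{K}+96\alpha^2LH\sigma^2 .
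$$

The lemmas use only the following properties of the parameters:

$$
p\le\tfrac12,\qquad 0\le\beta\le\tfrac1{2H},\qquad \tau L\le\tfrac1{96}.
\tag{4}
$$

We need the textbook inequalities for an $L$-smooth, $\mu$-strongly convex function $\phi$ (Nesterov, 2004, Section 2.1). For all $y,z$,

$$
\max\left\{\frac\mu2\|z-y\|^2,\ \frac{\|\nabla\phi(z)-\nabla\phi(y)\|^2}{2L}\right\}\le\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle\le\frac L2\|z-y\|^2.
\tag{5}
$$

Taking $y=0$ gives

$$
\frac\mu2\|z\|^2\le F(z),\qquad \|\nabla F(z)\|^2\le2LF(z),\qquad \mathbb E_\xi\|\nabla f(z,\xi)\|^2\le4LF(z)+2\sigma^2 .
\tag{6}
$$

For the last inequality, write $\|\nabla f(z,\xi)\|^2\le2\|\nabla f(z,\xi)-\nabla f(0,\xi)\|^2+2\|\nabla f(0,\xi)\|^2$, apply (5) to $f(\cdot,\xi)$, and use $\mathbb E_\xi\nabla f(0,\xi)=0$.

### A.3 Main Technical Lemmas

Both lemmas concern one round started at a fixed point $x$, under Assumptions 1–4 and (4).

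**Lemma 1 (One Worker).** $\displaystyle D=\max_{0\le s\le H}\mathbb E\|y_s-x\|^2\le\tau\left(\tfrac14F(x)+8\alpha\sigma^2\right).$

**Lemma 2 (One Round).** $\displaystyle \mathbb E\|x^+\|^2\le(1-\mu\tau)\|x\|^2-\frac\tau4\big(F(x)-\nu\big).$

### A.4 Proof of Theorem 2

*Proof.* Let the last round run to completion, which does not change $\hat x_T$. Write $d_r=\mathbb E\|x^{(rH)}\|^2$ and $e_r=\mathbb EF(x^{(rH)})$. For $0\le r<\lceil T/H\rceil$, let $W_r$ be the sum of $w_t$ over the steps $t<T$ of round $r$, and set $W_{-1}=H$.

Bernoulli's inequality gives $(1-\mu\tau)w_t\le(1-\mu\alpha)^Hw_t$. The right side equals $w_{t-H}$ if $t\ge H$, and is at most $1$ otherwise. Hence $(1-\mu\tau)W_r\le W_{r-1}$. Lemma 2, applied conditionally on $x^{(rH)}$, now yields

$$
\frac\tau4\,W_r(e_r-\nu)\le W_{r-1}d_r-W_rd_{r+1}.
$$

The right sides sum to at most $Hd_0$. By convexity of $F$,

$$
\mathbb EF(\hat x_T)\le\frac1{Z_T}\sum_rW_re_r\le\frac{4d_0}{\alpha Z_T}+\nu .
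\tag{7}
$$

Since $\alpha\le\ell/(\mu T)$,

$$
\nu\le\frac{32\,\ell\,\sigma^2}{\mu KT}+\frac{96\,\ell^2\kappa H\sigma^2}{\mu T^2}.
$$

Since $Z_T\ge w_{T-1}\ge e^{\mu\alpha T}$, the other term of (7) is at most $4d_0e^{-\mu\alpha T}/\alpha$. If $\alpha=p/(48LH)$, this is the first term of (3). If $\alpha=\ell/(\mu T)$, it is at most $4\mu Td_0e^{-\ell}\le4\sigma^2/(\mu KT)$. ∎

**Remark (the case $0<\lambda<1$).** The original step size differs from ours only if it equals $\alpha=\lambda/(\mu T)<p/(48LH)$. Then (7) and the bound on $\nu$ still hold, and $d_0\le e\sigma^2/(\mu^2KT^2)$.

- If $\lambda\ge1/T$, then $Z_T\ge T$ gives $4d_0/(\alpha Z_T)\le4\mu Td_0\le11\sigma^2/(\mu KT)$.
- If $\lambda<1/T$, then Lemma 2 and $\nu\le33\alpha\sigma^2$ give $\mathbb E\|x^{(t)}\|^2\le d_0+9\alpha^2T\sigma^2\le12\sigma^2/(\mu T)^2$ for $t<T$. Since $F\le\frac L2\|\cdot\|^2$, we get $\mathbb EF(\hat x_T)\le6\kappa\sigma^2/(\mu T^2)$.

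So (3) holds in both cases.

### A.5 Proof of Main Technical Lemmas

Write $u_s=y_s-x$, so that $u_0=0$. A pseudo-synchronization step multiplies $u_s$ by $1-\beta\in[0,1]$.

#### A.5.1 Proof of Lemma 1

*Proof.* Only a gradient step can increase $\|u_s\|$. Expanding the square in (1) and using $1/(1-p)\le2$,

$$
\begin{aligned}
\mathbb E\big[\|u_{s+1}\|^2\mid y_s\big]-\|u_s\|^2
&\le-2\alpha\langle\nabla F(y_s),u_s\rangle+2\alpha^2\,\mathbb E_\xi\|\nabla f(y_s,\xi)\|^2\\
&\le(2\alpha-8\alpha^2L)\big(F(x)-F(y_s)\big)+8\alpha^2LF(x)+4\alpha^2\sigma^2\\
&\le2\alpha\|\nabla F(x)\|\,\|u_s\|+8\alpha^2LF(x)+4\alpha^2\sigma^2 .
\end{aligned}
$$

The second line uses convexity at $y_s$ and (6). The third uses convexity at $x$ and $0\le2\alpha-8\alpha^2L\le2\alpha$.

In particular, $D$ is finite by induction on $s$. Take expectations, use $\mathbb E\|u_s\|\le\sqrt D$, and sum over at most $H$ steps:

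$$
D\le2\tau\|\nabla F(x)\|\sqrt D+8\alpha\tau LF(x)+4\alpha\tau\sigma^2 .
$$

The first term on the right is at most $\frac D2+2\tau^2\|\nabla F(x)\|^2\le\frac D2+4\tau^2LF(x)$. Since $\alpha\le\tau$, we obtain $D\le24\tau^2LF(x)+8\alpha\tau\sigma^2$. Finally, $24\tau L\le\frac14$ by (4). ∎

#### A.5.2 Proof of Lemma 2

*Proof.* Taking expectations in (1) gives $\mathbb Eu_{s+1}=(1-p\beta)\,\mathbb Eu_s-\alpha\,\mathbb E\nabla F(y_s)$. Therefore

$$
\mathbb Ey_H=x-\sum_{s=0}^{H-1}a_s\,\mathbb E\nabla F(y_s),\qquad a_s=\alpha(1-p\beta)^{H-1-s}.
$$

Let $h=\sum_sa_s$. From $(1-p\beta)^j\ge1-jp\beta$ and $p\beta H\le\frac14$, we have

$$
\tfrac78\tau\le h\le\tau .
\tag{8}
$$

Let $Y=y_S$, where $S$ is an independent index with $\Pr(S=s)=a_s/h$. Then $\mathbb Ey_H=\mathbb E[x-h\nabla F(Y)]$ and $\mathbb E\|Y-x\|^2\le D$. By (2) and Jensen's inequality,

$$
\mathbb E\|x^+\|^2\le\mathbb E\|x-h\nabla F(Y)\|^2+\frac DK .
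\tag{9}
$$

For any $y$, inequality (5) gives

$$
F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac L2\|x-y\|^2,\qquad F(y)\le\langle\nabla F(y),y\rangle-\tfrac\mu2\|y\|^2 .
$$

Add these, and use $\|y\|^2\ge\frac12\|x\|^2-\|x-y\|^2$ and $\mu\le L$:

$$
\langle\nabla F(y),x\rangle\ge F(x)+\tfrac\mu4\|x\|^2-L\|x-y\|^2 .
\tag{10}
$$

Smoothness and (6) also give $\|\nabla F(y)\|^2\le4LF(x)+2L^2\|x-y\|^2$. Expand the square in (9) and apply both bounds with $y=Y$. Since $2hL+2h^2L^2\le3\tau L$,

$$
\mathbb E\|x^+\|^2\le\|x\|^2-2h\Big(F(x)+\frac\mu4\|x\|^2\Big)+4\tau^2LF(x)+\Big(\frac1K+3\tau L\Big)D .
$$

By (8) and $F(x)\ge\frac\mu2\|x\|^2$,

$$
2h\Big(F(x)+\frac\mu4\|x\|^2\Big)\ge\tau\Big(\frac74F(x)+\frac{7\mu}{16}\|x\|^2\Big)\ge\tau\Big(\frac58F(x)+\mu\|x\|^2\Big).
$$

Now insert Lemma 1, and use $4\tau L\le\frac1{24}$ and $\frac1K+3\tau L\le\frac{33}{32}$:

$$
\mathbb E\|x^+\|^2\le(1-\mu\tau)\|x\|^2-\tau\Big(\frac58-\frac1{24}-\frac{33}{128}\Big)F(x)+8\tau\alpha\sigma^2\Big(\frac1K+3\tau L\Big).
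$$

The numerical bracket equals $\frac{125}{384}>\frac14$, and the last term equals $\tau\nu/4$. ∎
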